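# The Ceiling of Retrieval-Augmented Generation Beyond Linear Tasks: Risk Bounds and the Critical Corpus Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval-augmented generation (RAG) can be viewed as in-context learning (ICL) with noisy, query-dependent examples. For one linear attention model, this view predicts a ceiling on the benefit of retrieval. We ask what the ceiling is for general tasks, when the retriever and the predictor are both optimal. Over task classes of VC dimension $d$, we show that a corpus of size $N$ supports a worst-case error of $N^{-(1+O(1/d))/2^d}$. Polylogarithmically many retrieved examples reach this level, and no method improves the exponent until the context has size about $N^{1/2^d}$. Consequently, retrieval beats ICL with $m$ examples on every such class once the corpus has size $m^{(1+o(1))2^d}$, and no smaller exponent suffices. This corpus size is roughly the square root of what the classical theory of low crossing numbers requires. The bounds tolerate label noise that depends arbitrarily on the query. We also determine the optimal risk for fixed ReLU architectures, where no plateau occurs.

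## 1 Introduction

RAG answers a query after placing a few items from a large corpus in the context of a language model (Lewis et al., 2020). Its designer chooses how large a corpus to collect and how many items to retrieve. A theory of RAG should say what each of these resources buys.

Guo et al. (2025) study the second resource by treating retrieved items as noisy in-context examples. Their task is linear regression, their predictor is one layer of linear self-attention, and their retrieved inputs are Gaussian perturbations of the query. They find that the error stops improving as more examples are retrieved, and they call this an intrinsic ceiling. They leave nonlinear tasks open. Their analysis also does not say whether a better retriever or predictor would remove the ceiling, and their model has no corpus size.

We keep the view of RAG as query-dependent noisy ICL and drop the other restrictions. The task belongs to an arbitrary class of finite VC dimension, the input distribution is arbitrary, and retrieval selects from a finite corpus. We optimize over all retrievers and predictors, including those that retrieve in several rounds. In this setting a ceiling exists for every method, and the corpus size determines it.

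We make four contributions.

- We determine the worst-case ceiling for VC dimension $d$, up to a factor $1+O(1/d)$ in the exponent (Theorem 1). The result extends to bounded regression (Corollary 1).
- We show that a constant number of examples, retrieved in one round, improves on ICL as soon as the corpus passes the critical size (Theorem 2).
- We determine the optimal risk for ReLU networks on $\mathbb R^D$. Each of $n$ retrieved examples is worth $(N/n)^{1/D}$ in-context examples, up to constants (Theorem 3).
- We develop two tools: a covering lemma with exponent $2^d$ (Lemma 1), and a reduction that makes any retrieval scheme robust to non-uniform noise (Proposition 1).

## 2 Related Work

**Theory of RAG.** Li et al. (2024) and Guo et al. (2025) analyze query-dependent examples in Gaussian linear regression. Basu et al. (2022) bound the risk of models fitted to retrieved neighbors. Zhu et al. (2026) give finite-corpus bounds for nearest-neighbor voting under smoothness and domain shift. These works fix a notion of similarity in advance, whereas we optimize over retrievers. Our access model is that of active local learning, which Backurs et al. (2020) study for Lipschitz functions.

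**Low Crossing Numbers.** The best general bound we know follows from computational geometry. Suppose the dual VC dimension of the class is at most $d^*\ge2$. Then any $N$ points can be ordered so that every task changes label $O(N^{1-1/d^*})$ times (Chazelle and Welzl, 1989; Haussler, 1995). Copying the label of the query's neighbor in this order has risk $O(N^{-1/d^*})$. Since $d^*\le 2^{d+1}-1$ (Assouad, 1983), error $\varepsilon$ needs a corpus of size at most $O(\varepsilon^{-(2^{d+1}-1)})$.

Improving this exponent is related to the extremal problem for Venn diagrams (Keevash et al., 2019; Džavoronok et al., 2026), where the known upper bounds save only lower-order terms. We halve the exponent by reconstructing a label from several others.

**Covering Arguments.** Our covering lemma adapts the counting of "own" subsets for cover-free families (Erdős et al., 1985). It then applies minimax over smooth measures, as in Impagliazzo (1995), and sparsifies the result by VC sampling, as in Moran and Yehudayoff (2016). Our hard class is a random cover-free design. It plays the role that projective planes play in Alon et al. (1987).

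## 3 Problem Setup

**Notations.** We write $[k]=\{1,\dots,k\}$, and $\log$ is the natural logarithm. The constants $c,C>0$ may change from line to line. We assume the usual measurability conditions.

**Tasks and In-Context Data.** A task is a function $h:\mathcal X\to\{0,1\}$ from a known class $\mathcal H$. Inputs are drawn independently from an unknown distribution $\mathcal D$. The prompt contains $m$ examples $(x_i,h(x_i))$ and a query $x_q$.

**Corpus Data.** The corpus contains $N$ further examples $(z_i,y_i)$, and we call $z_i$ the key. Throughout, $N\ge3$ and $m,n\le N$.

**Retrieval and Prediction.** A *scheme* sees the prompt and all keys. It retrieves the labels of at most $n$ corpus examples and outputs $\hat y_q\in\{0,1\}$. It may be randomized. It may also work in rounds, with each round depending on the labels retrieved earlier. The other labels stay hidden, since a retriever that saw them could solve the task itself and signal the answer through its selection.

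**Risk.** The optimal risk is

$$
\mathcal R_{\mathcal H}(m,n,N,\gamma)=\inf_{\text{schemes}}\ \sup_{\mathcal D,\ h\in\mathcal H,\ \text{noise}}\ \Pr[\hat y_q\ne h(x_q)],
$$

where the noise satisfies Assumption 2 below with margin $\gamma$. Without retrieval, the risk of ICL is at most $d/(m+1)$ for a class of VC dimension $d$ (Haussler et al., 1994).

## 4 Theoretical Analysis: The Ceiling of RAG

We make one assumption on the tasks and one on the noise.

**Assumption 1 (Task Class).** The class $\mathcal H$ has VC dimension at most $d$, where $d\ge1$.

**Assumption 2 (Non-Uniform Retrieval Noise).** Given the task and all inputs, the labels $y_i$ are independent and $\Pr[y_i\ne h(z_i)]\le(1-\gamma)/2$, where $\gamma\in(0,1]$ is known.

The error probabilities are otherwise unknown. They may be equal, or grow with the distance from $z_i$ to $x_q$, or depend on the query in any other way. The case $\gamma=1$ is noise-free.

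> **Overview of the Key Results**
>
> - *(General Tasks)* The worst-case risk falls to about $(\gamma^2N)^{-1/2^d}$ after few retrievals. It stays there until the context is long enough for ICL to do equally well.
> - *(ReLU Networks)* The optimal risk decreases polynomially in both $n$ and $N$.

**Roadmap.** Section 4.1 gives the matching bounds and the two tools behind them. Section 4.2 treats one round of retrieval, and Section 4.3 treats networks. Complete proofs are in the appendices.

### 4.1 General Task Classes

**Theorem 1 (The Ceiling of RAG).**

(a) *For every $d\ge1$ and $b>2^d$ there is $C=C(d,b)$ with the following property. Under Assumptions 1 and 2, if $\gamma^2n\ge C(\log N)^C$, then*

$$
\mathcal R_{\mathcal H}(m,n,N,\gamma)\le C(\log N)^C\min\left\{\frac1{m+\gamma^2n},\ (\gamma^2N)^{-1/b}\right\}.
$$

*The scheme uses $O(\log N)$ rounds.*

(b) *Let $d\ge4$ and $b_d=\frac{d-3}{d+1}\,2^d$. There are a class $\mathcal H$ satisfying Assumption 1 and $c=c(d)>0$ such that, for all $m,n,N,\gamma$,*

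$$
\mathcal R_{\mathcal H}(m,n,N,\gamma)\ge c\min\left\{\frac1{1+m+\gamma^2n},\ (\gamma^2N)^{-1/b_d}\right\}.
$$

The first term in each minimum is the ICL rate, with a noisy example counted as $\gamma^2$ clean ones. The second term is the ceiling, and it does not involve $n$.

To interpret the theorem, take $\gamma=1$ and $m=0$. Polylogarithmically many retrievals bring the risk to $N^{-1/b}$, up to logarithms, for any $b>2^d$. On the hard class, every scheme still has risk $\Omega(N^{-1/b_d})$ after $N^{1/b_d}$ retrievals. Thus a very long range of context sizes changes the exponent by a factor of only $1+O(1/d)$.

The theorem also says when RAG beats ICL with the same number of examples. If $N=(m+n)^{b}$ with $b>2^d$, and $n$ is at least a suitable power of $\log N$, retrieval gains a polynomial factor over $1/(m+n)$ on every class. If $N\le(m+n)^{b_d}$, it gains at most a constant factor on the hard class.

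The upper bound rests on the following lemma. Write $k=d+1$ and $K=2^d$. A family of subsets of $\Omega$ is *Venn-free* if no $k$ of its members divide $\Omega$ into $2^k$ nonempty regions.

**Lemma 1 (Covering Lemma).** *There is an integer $t=O(d^32^d)$, $t\ge2$, with the following property. Let $(S_j)_{j\in J}$ be a finite Venn-free family in a finite probability space $(\Omega,\pi)$, and let $q\in(0,1]$. There is $I\subseteq J$ with $|I|\le2kq^{-K}$ such that every $j\in J$ has a set $\Gamma(j)\subseteq I$ with*

$$
|\Gamma(j)|\le t,\qquad \pi\Big(S_j\setminus\bigcup_{i\in\Gamma(j)}S_i\Big)\le q .
$$

Approximating every member by a single other member has the classical exponent $2K-1$. Covering has exponent $K$, because each set in a Venn diagram occupies only half of the regions.

We sketch how the lemma is used. After a little ICL, let $S_j$ be the set of tasks on which the current prediction at input $j$ is wrong. These sets are small and Venn-free. The labels indexed by $\Gamma(j)$ then detect almost every error at $j$, although they also raise false alarms.

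Covers at several scales let us confine each alarm to a *container*. There are about $q^{-K}$ containers of probability about $q$. We group the inputs by container and repeat the procedure within each group. A group has about $q^KN$ inputs and is needed with probability about $q$. These two effects balance at the rate $N^{-1/K}$.

This argument uses exact labels. The next result removes that requirement for any scheme.

**Proposition 1 (Removing Retrieval Noise).** *Under Assumption 1, suppose a scheme has noise-free risk at most $\varepsilon$, using a corpus of size $N_0$ and $n_0$ labels in at most $r\le N$ rounds. Let*

$$
L=\lceil 8r(d+2)\gamma^{-2}\log(N+1)\rceil .
$$

*If $Ln_0\le n$ and $LN_0\le N$, then $\mathcal R_{\mathcal H}(m,n,N,\gamma)\le4\varepsilon+1/N$, using at most $r$ rounds.*

The bounds carry over to regression with squared loss, under a mixture of correct and corrupted labels.

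**Corollary 1 (Bounded Regression).** *Let the tasks be $[0,1]$-valued, with pseudo-dimension at most $d$. Suppose that, given the task and all inputs, the corpus labels are independent and each is exact with probability at least $(1+\gamma)/2$. Then both parts of Theorem 1 hold for the mean squared error, with $O(\log^2N)$ rounds in part (a).*

### 4.2 One Round of Retrieval

Theorem 1 uses several rounds to reach the ceiling. One round is enough to beat ICL at the same critical corpus size.

**Theorem 2 (One-Round Improvement).** *Let Assumption 1 hold and let $\gamma=1$. Let $g$ be any predictor computed from the $m$ in-context examples, with expected error $e_0$. For every $\rho\in(0,1]$, there is a one-round scheme that retrieves at most $2t$ labels and has risk at most*

$$
4\rho e_0+C(d)\,\rho^{-3}N^{-1/K}.
$$

*In particular, for $m\ge1$ and $N\ge m^K$, one round achieves risk*

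$$
\frac{C(d)}m\left(\frac{m^K}{N}\right)^{1/(4K)}.
$$

The predictor $g$ is arbitrary, so it may be a frozen pretrained model. The number of retrieved examples depends only on $d$, however large the desired improvement.

### 4.3 ReLU Networks

The hard class of Theorem 1 has no geometric structure. Networks on a fixed input space behave differently.

**Theorem 3 (Optimal Risk for ReLU Networks).** *Fix a fully connected ReLU architecture on $\mathbb R^D$, with $D\ge2$, with biases, and with at least two units in its first hidden layer. Let $\mathcal H$ consist of the classifiers $\mathbf 1[f>0]$ that it computes. There are $c,C>0$, depending only on the architecture, such that for $4\le n\le N$,*

$$
\frac{c}{m+n(N/n)^{1/D}}\le\mathcal R_{\mathcal H}(m,n,N,1)\le\frac{C}{m+n(N/n)^{1/D}} .
$$

*If $\gamma^2n\ge C\log N$, then*

$$
\frac{c}{m+\gamma^2n(N/n)^{1/D}}\le\mathcal R_{\mathcal H}(m,n,N,\gamma)\le\frac{C\log N}{m+\gamma^2n(N/n)^{1/D}} .
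$$

*The upper bounds use one round, and the lower bounds hold for any number of rounds.*

Here a longer context and a larger corpus always reinforce each other. The exponents depend only on the input dimension, while width and depth affect the constants. The upper bound applies the simplicial partitions of Matoušek (1992), and the lower bound uses random thin slabs.

## 5 Conclusion and Limitations

RAG has a ceiling that no retriever or predictor can remove. In the worst case over VC dimension $d$, its exponent is $(1+O(1/d))2^{-d}$, so the corpus needed to beat ICL is doubly exponential in $d$. For ReLU networks, the geometry of the input space removes the plateau.

The upper and lower exponents differ by the factor $(d-3)/(d+1)$, and the exact exponent for fixed $d$ remains open. We do not know whether one round with a short context can reach the ceiling. Our constants grow quickly with $d$. The schemes are information-theoretic: they know the task class, may use all keys when predicting, and are not computationally efficient. We do not analyze trained transformers or report experiments.

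## Appendix A: Technical Preliminaries

We use the following published results.

- **Sauer's lemma.** A class of VC dimension at most $d$ has at most $(s+1)^d$ patterns on $s$ points.
- **Nets** (Haussler and Welzl, 1987). Consider a set system of VC dimension at most $d$ on a finite probability space, and let $\theta\le1/2$. Some $O(d\theta^{-1}\log\theta^{-1})$ points meet every set of measure at least $\theta$.
- **Packing** (Haussler, 1995). Consider a set system of VC dimension at most $v$ on a probability space. If all pairwise symmetric differences have measure greater than $\eta\in(0,1]$, then the system has at most $e(v+1)(2e/\eta)^v$ members.
- **One-inclusion rule** (Haussler et al., 1994). For a class of VC dimension at most $d$ on a finite set, there is a rule that predicts each label from all the others and makes at most $d$ mistakes on every task.
- **Simplicial partitions** (Matoušek, 1992). Let $P\subset\mathbb R^D$ be finite, $D\ge2$, and $2\le s<|P|$. Then $P$ splits into parts with sizes in $[s,2s)$, each contained in a relatively open simplex, such that every hyperplane crosses $O_D((|P|/s)^{1-1/D})$ of the simplices. A hyperplane crosses a simplex if it meets it without containing it.

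**Additional Notations.** An *instance* consists of a finite index set $J$, a nonempty class $\Omega\subseteq\{0,1\}^J$ of VC dimension at most $d$, and a prior $\pi$ on $\Omega$. A *strategy* gives, for each $j\in J$, a procedure that reads exact labels in $J\setminus\{j\}$ and guesses $h(j)$. Its *cost* is the number of wrong guesses. Label and round budgets apply to each $j$ separately.

For $g\in\{0,1\}^J$, define the *error sets*

$$
S_j=\{h\in\Omega:h(j)\ne g(j)\}.
$$

They are Venn-free, because $k$ of them forming a complete Venn diagram would give $k$ shattered indices. Reading $h(j)$ reveals whether $h\in S_j$.

**Lemma 2 (From Instances to Schemes).** *Fix label and round budgets, and numbers $B,\lambda\ge0$. Suppose that for every instance with $|J|=N+1$ and every $g\in\{0,1\}^J$, some strategy within the budgets has expected cost at most $B+\lambda\sum_j\pi(S_j)$. Then, for any predictor computed from the in-context examples with expected error $e_0$, some scheme within the budgets has noise-free risk at most $B/(N+1)+\lambda e_0$.*

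*Proof.* Fix $J$, $\Omega$ and $g$. There are finitely many tasks and finitely many deterministic strategies. By the minimax theorem, some randomized strategy has expected cost at most $B+\lambda|\{j:h(j)\ne g(j)\}|$ for every $h\in\Omega$.

The scheme lists the keys and the query in uniformly random order. It lets $\Omega$ and $g$ be the restrictions of $\mathcal H$ and of the given predictor to this list. It then runs the randomized strategy at the position of the query. Given the list and the in-context examples, that position is uniform. Taking expectations proves the claim. ∎

**Lemma 3 (Indistinguishable Contexts).** *Fix all inputs, and let $\pi$ be a prior on $\mathcal H$ with $a=\pi(h(x_q)=1)\in(0,1/2]$. Put*

$$
u(z)=\max_{y\in\{0,1\}}\pi\big(h(z)=1\mid h(x_q)=y\big).
$$

*Suppose that*

$$
\sum_{i=1}^mu(x_i)\le\frac1{16},\qquad \gamma^2\max_{I\subseteq[N],\,|I|\le n}\ \sum_{i\in I}u(z_i)\le\frac1{16}. \tag{1}
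$$

*Flip each corpus label with probability $(1-\gamma)/2$ if $\gamma\le1/2$, and use no noise otherwise. Then every scheme errs with probability at least $a/4$ when $h\sim\pi$.*

*Proof.* Let $P_h$ be the law of the scheme's entire view under task $h$. Let $Q$ be this law under the all-zero task, extending the scheme arbitrarily if necessary. Let $v(h)$ be the expected number, under $Q$, of retrieved examples with $h(z_i)=1$.

Draw $h$ from $\pi(\cdot\mid h(x_q)=y)$, for either value of $y$. By (1), we have $\gamma^2\,\mathbb E\,v(h)\le1/16$. Also, $h$ vanishes on all in-context inputs except with probability at most $1/16$.

Suppose first that $\gamma\le1/2$. For $h$ vanishing on the in-context inputs, the chain rule gives

$$
\mathrm{KL}(Q\|P_h)=v(h)\,\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2v(h).
$$

Pinsker's and Jensen's inequalities yield $\mathbb E\,\mathrm{TV}(Q,P_h)\le1/16+\sqrt{3/32}<3/8$.

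If $\gamma>1/2$, the two views agree until a positive label is read. Hence $\mathbb E\,\mathrm{TV}(Q,P_h)\le1/16+\mathbb E\,v(h)\le5/16$.

In both cases, the laws of the view given $h(x_q)=0$ and given $h(x_q)=1$ are within total variation $3/4$. The two conditional error probabilities therefore sum to at least $1/4$. Each condition has prior probability at least $a$. ∎

## Appendix B: Proofs of the Risk Bounds

We first prove the covering lemma and use it to build a noise-free scheme. We then remove the noise and prove both parts of Theorem 1. Corollary 1 and Theorems 2 and 3 follow.

### B.1 Proof of Lemma 1

Put $\theta=1/(2kK)$. Call a probability measure $\nu$ *$j$-smooth* if it is supported on $S_j$ and $\nu\le\pi/q$. Choose pairs $(j_1,\nu_1),(j_2,\nu_2),\dots$ for as long as possible, subject to

$$
\nu_l\text{ is }j_l\text{-smooth},\qquad \nu_l(S_{j_i})\le\theta\quad\text{for all }i<l .
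$$

Let $I$ be the set of chosen indices.

**Size of $I$.** Define the pairwise disjoint subsets of $\Omega^K$

$$
O_l=S_{j_l}^K\setminus\bigcup_{i<l}S_{j_i}^K .
$$

We claim that $\nu_l^{\otimes K}(O_l)\ge1/(2k)$. Suppose otherwise, and draw independent elements $\omega_T\sim\nu_l$ for all $T\subseteq[k]$.

Fix $r\in[k]$, and consider the $K$-tuple $(\omega_T:r\in T)$ in a fixed order. With probability greater than $1-1/(2k)$, it lies in $S_{j_i}^K$ for some $i<l$. Let $i(r)$ be the least such $i$. The other $K$ elements are independent of this tuple, so each lies in $S_{j_{i(r)}}$ with conditional probability at most $\theta$.

Take a union bound over $r$. The failure probability is less than $k(1/(2k)+K\theta)=1$. Thus some outcome satisfies

$$
\omega_T\in S_{j_{i(r)}}\iff r\in T\qquad\text{for all }r\in[k],\ T\subseteq[k].
$$

This is a complete Venn diagram, which is a contradiction.

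By smoothness, $\pi^{\otimes K}(O_l)\ge q^K/(2k)$. Disjointness now gives $|I|\le2kq^{-K}$.

**Size of the Covers.** If $\pi(S_j)\le q$, take $\Gamma(j)=\emptyset$. Otherwise, the $j$-smooth measures form a nonempty compact convex set. Since the sequence cannot be extended, each of them gives mass greater than $\theta$ to some $S_i$ with $i\in I$. The minimax theorem gives a distribution $\mu$ on $I$ such that

$$
\mathbb E_{i\sim\mu}\,\nu(S_i)\ge\theta\qquad\text{for every }j\text{-smooth }\nu. \tag{2}
$$

Let $B=\{\omega\in S_j:\mu(\{i:\omega\in S_i\})<\theta\}$. If $\pi(B)\ge q$, then $\pi(\cdot\mid B)$ is $j$-smooth and violates (2). Hence $\pi(B)<q$.

The sets $\{i\in I:\omega\in S_i\}$, for $\omega\in\Omega$, have VC dimension at most $d$ because the family is Venn-free. Let $\Gamma(j)$ be a $\theta$-net for them under $\mu$. It has $O(d\theta^{-1}\log\theta^{-1})=O(d^32^d)$ elements, and its sets cover $S_j\setminus B$. ∎

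### B.2 The Noise-Free Scheme

**Proposition 2.** *For $b>K$ there is $C=C(d,b)$ such that, under Assumption 1, some scheme has noise-free risk at most $C(\log N)^CN^{-1/b}$. It retrieves at most $C(\log N)^C$ labels in at most $2\lceil\log_2(N+1)\rceil$ rounds.*

*Proof.* We may assume that $b=(1+\delta)^2K$ with $\delta\in(0,1]$, since the claim weakens as $b$ grows. Put $\alpha=1/b$ and $\kappa=\delta/(1+\delta)$. Both are at most $1/2$. Define

$$
\bar s=\lceil\log_{1+\delta}\log_2(N+1)\rceil,\qquad T=2t^{\bar s},\qquad p=(8kT\bar s)^{-1/\kappa},
$$

$$
n_1=\lceil3dp^{-2}\log(N+2)\rceil,\qquad A=2(n_1+1+2k\bar s).
$$

Since $t$ depends only on $d$, the numbers $T$, $1/p$, $n_1$ and $A$ are all at most $C(\log N)^C$.

We prove the following claim by induction on $\ell\ge0$. Every instance with $|J|\le N+1$ has a strategy that uses at most $2\ell$ rounds and $\ell(n_1+T)$ labels, with expected cost at most

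$$
A|J|^{1-\alpha}+2^{-\ell}|J|. \tag{3}
$$

The proposition then follows from Lemma 2, with $\lambda=0$ and $\ell=\lceil\log_2(N+1)\rceil$.

The claim is trivial for $\ell=0$ and for empty $J$. Let $\ell\ge1$ and $J\ne\emptyset$.

**Step 1: Making the Error Sets Small.** There is $Z\subseteq J$ with $|Z|\le n_1$ such that any two tasks agreeing on $Z$ differ on at most $p^2|J|$ indices. To see this, draw $n_1$ indices at random. A pair of tasks with a larger difference agrees on all of them with probability at most $e^{-p^2n_1}\le(N+2)^{-3d}$. By Sauer's lemma, there are at most $(N+2)^{2d}$ pairs.

For $j\in Z$, guess arbitrarily, at total cost at most $n_1$. For every other $j$, read the labels of $Z$. We bound the remaining cost conditionally on these labels. So restrict $\Omega$ to the consistent tasks and condition $\pi$ accordingly.

Choose $g\in\Omega$ and form the error sets. Then $\sum_j\pi(S_j)\le p^2|J|$. Call $j$ *heavy* if $\pi(S_j)>p$, and *light* otherwise. There are at most $p|J|$ heavy indices. On them, use the strategy of depth $\ell-1$ for the instance restricted to the heavy indices.

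**Step 2: Building Containers.** Put $q_s=p^{(1+\delta)^s}$, and let $s^*$ be the least $s\ge0$ with $q_s\le|J|^{-\alpha}$. Since $p\le1/2$, we have $s^*\le\bar s$.

For $1\le s\le s^*$, apply Lemma 1 to the light indices at accuracy $q_s$. This gives sets $I_s$ and covers $\Gamma_s(j)\subseteq I_s$. Put $\Gamma_0(j)=\emptyset$, which is a cover at accuracy $q_0=p$.

For $i\in I_s$, define the container

$$
C_{s,i}=S_i\setminus\bigcup_{i'\in\Gamma_{s-1}(i)}S_{i'} .
$$

Then

$$
\pi(C_{s,i})\le q_{s-1},\qquad |I_s|\le2k\,q_{s-1}^{-(1+\delta)K}. \tag{4}
$$

For light $j$, let $\sigma(j)$ be the largest $s\in\{0,\dots,s^*\}$ such that $j\notin I_1\cup\dots\cup I_s$. Let $\mathcal T(j)$ be the smallest set of pairs such that:

- it contains $(\sigma(j),i)$ for all $i\in\Gamma_{\sigma(j)}(j)$;
- whenever it contains $(s,i)$, it contains $(s-1,i')$ for all $i'\in\Gamma_{s-1}(i)$.

This set has four properties.

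1. It has at most $t+\dots+t^{\bar s}\le T$ elements.
2. The index $j$ does not occur in it, by the choice of $\sigma(j)$.
3. The labels of its indices determine which of its containers contain $h$.
4. Its containers cover $S_j$, except for a set of measure at most $q_{\sigma(j)}$.

For the last property, note that $S_i$ is contained in the union of $C_{s,i}$ and the sets $S_{i'}$ with $i'\in\Gamma_{s-1}(i)$. Induction on $s$ shows that the containers of $\mathcal T(j)$ cover $S_i$ for every $(s,i)\in\mathcal T(j)$.

**Step 3: The Strategy for Light Indices.** Define the groups

$$
G_{s,i}=\{j\text{ light}:(s,i)\in\mathcal T(j)\}.
$$

By property 1, $\sum_{s,i}|G_{s,i}|\le T|J|$.

For light $j\notin Z$, read the labels indexed by $\mathcal T(j)$ in one round. If $h$ lies in none of its containers, output $g(j)$. Otherwise, take the first container $C_{s,i}$ of $\mathcal T(j)$ that contains $h$. Run at $j$ the strategy of depth $\ell-1$ for the index set $G_{s,i}$ with prior $\pi(\cdot\mid C_{s,i})$. Containers of measure zero can be ignored. The round and label budgets are respected.

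**Step 4: Errors Outside the Containers.** If $\sigma(j)<s^*$, then $j\in I_{\sigma(j)+1}$. By property 4, the expected number of errors outside the containers is therefore at most

$$
|J|q_{s^*}+\sum_{s=1}^{s^*}|I_s|q_{s-1}.
$$

For $s\le s^*$ we have $q_{s-1}>|J|^{-\alpha}$. Together with (4) and $\alpha(1+\delta)K\le1$, this gives $|I_s|q_{s-1}\le2k|J|^{1-\alpha}$. The total is at most

$$
(1+2k\bar s)|J|^{1-\alpha}. \tag{5}
$$

**Step 5: Errors in the Recursive Calls.** We bound the probability of an error through $C_{s,i}$ by the probability that $h\in C_{s,i}$ and its strategy errs, whether or not that container is chosen. By the induction hypothesis, the recursive calls for heavy and light indices cost at most

$$
A\Big[(p|J|)^{1-\alpha}+\sum_{s,i}\pi(C_{s,i})|G_{s,i}|^{1-\alpha}\Big]
+2^{-(\ell-1)}\Big[p|J|+\sum_{s,i}\pi(C_{s,i})|G_{s,i}|\Big]. \tag{6}
$$

For each $s$, Hölder's inequality and (4) give

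$$
\sum_{i\in I_s}\pi(C_{s,i})|G_{s,i}|^{1-\alpha}
\le q_{s-1}|I_s|^\alpha(T|J|)^{1-\alpha}
\le2kT\,q_{s-1}^{\kappa}\,|J|^{1-\alpha},
$$

where we used $1-\alpha(1+\delta)K=\kappa$.

Now $q_{s-1}\le p$, $2kT\bar s\,p^\kappa=1/4$, and $p^{1-\alpha}\le p^\kappa\le1/4$. So the first bracket in (6) is at most $|J|^{1-\alpha}/2$. The second bracket is at most $p(1+T)|J|\le|J|/2$.

Adding the cost $n_1$ from Step 1, the bound (5), and the bound (6), we obtain

$$
\Big(n_1+1+2k\bar s+\frac A2\Big)|J|^{1-\alpha}+2^{-\ell}|J| .
$$

This equals (3). ∎

### B.3 Proof of Proposition 1

Run $L$ copies of the given scheme on disjoint corpora of size $N_0$, with the same prompt and query. Extend the scheme arbitrarily, within its budgets, to label sequences that are inconsistent with $\mathcal H$.

In each round, retrieve all examples newly requested by the copies. Choose $\hat h\in\mathcal H$ that minimizes the number of disagreements with their noisy labels. Answer the requests with the values of $\hat h$. At the end, output the majority vote of the copies.

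Condition on the task, the inputs, and everything preceding a given round. The newly retrieved labels still satisfy Assumption 2. Consider a pattern of $\mathcal H$ that differs from $h$ on $\Delta\ge L/(4r)$ of these examples. It can be a minimizer only if at least half of those $\Delta$ labels are flipped. By Hoeffding's inequality, this has probability at most

$$
e^{-\gamma^2\Delta/2}\le e^{-\gamma^2L/(8r)}\le(N+1)^{-(d+2)} .
$$

There are at most $(N+1)^d$ patterns and $r\le N$ rounds. Thus, except with probability $1/N$, every round gives fewer than $L/(4r)$ wrong answers. On this event, fewer than $L/4$ copies ever receive a wrong answer.

Each remaining copy behaves exactly as it would without noise. So the majority can be wrong only if more than $L/4$ of the noise-free executions are wrong. By Markov's inequality, this has probability at most $4\varepsilon$. ∎

### B.4 Proof of Theorem 1

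**Upper Bound.** We use the best of three schemes.

1. The one-inclusion rule on the prompt has risk at most $d/(m+1)$.
2. The same rule on $n_0$ corpus examples has noise-free risk at most $d/(n_0+1)$. Apply Proposition 1 with $r=1$ and $n_0=N_0=\lfloor n/L\rfloor$. The risk is at most $C\log N/(\gamma^2n)$.
3. Apply Proposition 1 to the scheme of Proposition 2, with $r=2\lceil\log_2(N+1)\rceil$ and $N_0=\lfloor N/L\rfloor$. Here $L\le C\gamma^{-2}\log^2N$. The assumption on $\gamma^2n$ ensures that $Ln_0\le n$, $r\le N$ and $N_0\ge3$. The risk is at most $C(\log N)^C(\gamma^2N)^{-1/b}$.

Since $\min\{1/(m+1),1/(\gamma^2n)\}\le2/(m+\gamma^2n)$, part (a) follows.

**The Hard Class.** Note that $b_d=(1-4/k)K>1$. For a large integer $p$, take $V=\lceil p^{b_d}\rceil$ points and a list of $M=\lceil p^2\log^2p\rceil$ tasks. Each task labels each point $1$ independently with probability $1/p$. With probability tending to one, the following hold.

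1. Each point is labeled $1$ by between $M/(2p)$ and $2M/p$ tasks.
2. Any two distinct points are both labeled $1$ by at most $2M/p^2$ tasks.
3. No $k$ points exhibit all $2^k-1$ nonzero patterns.

The first two properties follow from Chernoff's inequality. Each of the polynomially many bad events has probability $e^{-\Omega(\log^2p)}$.

For the third, the nonzero patterns contain $kK$ ones in total. The expected number of violations is therefore at most

$$
V^kM^{2K-1}p^{-kK}=O\big(p^{(k-4)K+(4K-2)-kK}(\log p)^{4K}\big)=o(1).
$$

Fix such a block for every integer $p\ge p_0$, where $p_0=p_0(d)\ge4$. Let $\mathcal X$ be the disjoint union of the blocks, and extend each task by zero outside its block. A shattered set of $k$ points would lie in one block, because the all-ones pattern must occur. Its nonzero patterns would all come from that block, contradicting the third property. So the class has VC dimension at most $d$.

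**Lower Bound.** Choose

$$
p=\Big\lceil\max\big\{p_0,\ 128(m+\gamma^2n),\ (128\gamma^2N)^{1/b_d}\big\}\Big\rceil .
$$

Let $\mathcal D$ be uniform on block $p$, and let $\pi$ be uniform on its list of tasks. In the notation of Lemma 3, the first two properties give $1/(2p)\le a\le1/2$ and $u(z)\le4/p$ for $z\ne x_q$.

The query occurs among the in-context inputs with probability at most $m/V\le1/128$. It occurs more than $1/(32\gamma^2)$ times in the corpus with probability at most $32\gamma^2N/V\le1/4$. Outside these two events, (1) holds, because

$$
\frac{4m}p\le\frac1{32},\qquad \frac1{32}+\frac{4\gamma^2n}p\le\frac1{16}.
$$

Thus (1) holds with probability at least $1/2$. Lemma 3 gives average risk at least $1/(16p)$, which proves part (b). ∎

### B.5 Proof of Corollary 1

For a threshold $\tau$, the class of functions $\mathbf 1[f>\tau]$ has VC dimension at most $d$. The thresholded corpus labels satisfy Assumption 2.

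Run a binary search for $f(x_q)$ with $s=\lceil\log_2N\rceil$ steps, and output the midpoint of the final interval. At each step, use the scheme of Theorem 1(a) for the current threshold, with budget $\lfloor n/s\rfloor$. Let $\varepsilon$ bound the risk of each such scheme.

Step $i$ has $2^{i-1}$ possible thresholds. By a union bound, the first mistake occurs there with probability at most $2^{i-1}\varepsilon$. In that case the squared error is at most $4^{-(i-1)}$. The mean squared error is therefore at most $2\varepsilon+4^{-s}$, which proves the upper bound.

For the lower bound, use the binary class from Appendix B.4. Rounding a real prediction gives a classifier whose error probability is at most four times the mean squared error. ∎

### B.6 Proof of Theorem 2

Fix an instance with $|J|=N+1$, fix $g$, and form the error sets. Put $p_*=\rho^{-3}N^{-1/K}$. For each $p\in\{1,1/2,1/4,\dots\}$ with $p\ge p_*$, define the band

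$$
J_p=\{j:p/2<\pi(S_j)\le p\}.
$$

Apply Lemma 1 to $J_p$ at accuracy $\rho p$, obtaining $I_p$ and covers $\Gamma(j)$.

For each $i\in I_p$, choose a maximal set $P_i\subseteq J_p$ such that distinct $j,j'\in P_i$ satisfy

$$
\pi\big((S_j\triangle S_{j'})\cap S_i\big)>\rho p/t .
$$

As subsets of $\Omega$, the error sets have VC dimension less than $2K$, since $2K$ shattered tasks would produce a complete Venn diagram. The packing bound under $\pi(\cdot\mid S_i)$, with separation $\rho/t$, gives $|P_i|\le C\rho^{-2K}$.

Call the indices in $I_p\cup\bigcup_iP_i$ *exceptional*. Band $p$ has at most $Cp^{-K}\rho^{-3K}$ of them.

Let $j\in J_p$ be non-exceptional. For each $i\in\Gamma(j)$, maximality gives $i'\in P_i$ with $\pi((S_j\triangle S_{i'})\cap S_i)\le\rho p/t$. Read the labels of all these $i$ and $i'$. There are at most $2t$ of them, and none is $j$. Guess that $h\in S_j$ exactly when

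$$
h\in\bigcup_{i\in\Gamma(j)}(S_i\cap S_{i'}).
$$

The error probability is at most $\rho p+t\cdot\rho p/t\le4\rho\,\pi(S_j)$.

For all remaining indices, output $g(j)$. Those in no band have $\pi(S_j)<p_*$. The expected cost is at most

$$
4\rho\sum_j\pi(S_j)+(N+1)p_*+C\sum_{p\ge p_*}p^{1-K}\rho^{-3K}
\le4\rho\sum_j\pi(S_j)+C(N+1)p_* ,
$$

where the sum over $p$ is geometric because $K\ge2$. Lemma 2 gives the first claim.

For the second claim, let $g$ be the one-inclusion predictor and take $\rho=(m^K/N)^{1/(4K)}$. ∎

### B.7 Proof of Theorem 3

**Upper Bound.** The class has finite VC dimension $d$ (Bartlett et al., 2019).

Fix the weights. For each unit, including the output, and each activation pattern of the preceding layers, the pre-activation is an affine function of the input. Collect the zero sets of the nonconstant ones. This gives at most $A_0$ hyperplanes, where $A_0$ depends only on the architecture. If none of them crosses a relatively open simplex, then all these affine functions have constant sign on it. By induction over the layers, the task is constant there.

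Consider a list of $N+1$ inputs. An input that occurs twice is predicted by copying the label of another occurrence. Let $P$ be the set of remaining inputs, and put $s=\lfloor n/2\rfloor$. Take a simplicial partition of $P$ with parameter $s$, or a single part if $|P|\le s$.

To predict a label, read the other labels in its part. If they all agree, output their common value. Otherwise, use the one-inclusion rule on that part. Every part has at most $d+2$ mistakes. A part of size at least two on which the task is constant has none.

The cost is therefore at most $C(N/n)^{1-1/D}$ for every task. By Lemma 2, the noise-free risk is at most $C/(n(N/n)^{1/D})$. Proposition 1, with $r=1$, $n_0=\lfloor n/L\rfloor$ and $N_0=\lfloor N/L\rfloor$, gives the noisy bound $C\log N/(\gamma^2n(N/n)^{1/D})$. Taking the better of each bound and $d/(m+1)$ proves both upper bounds.

**Lower Bound.** Let $\mathcal D$ be uniform on the unit ball. For $\varepsilon\le1/2$, consider the tasks

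$$
h(x)=\mathbf 1\big[\,|w^\top x-\tau|<\varepsilon\,\big],
$$

where $w$ is uniform on the unit sphere and $\tau$ is uniform on $[-2,2]$. Two ReLU units compute the absolute value, and later layers can pass it on. So these tasks belong to $\mathcal H$.

For every $w$, the probability that $h(x_q)=1$ is $\varepsilon/2$. Hence $a=\varepsilon/2$, and $w$ is still uniform given $h(x_q)=1$. Since $D\ge2$,

$$
\pi\big(h(z)=1\mid h(x_q)=1\big)\le\Pr\big[\,|w^\top(z-x_q)|<2\varepsilon\,\big]\le\frac{C\varepsilon}{\|z-x_q\|}.
$$

Given $h(x_q)=0$, the probability that $h(z)=1$ is at most $\varepsilon\le2\varepsilon/\|z-x_q\|$. Thus $u(z)\le C\varepsilon/\|z-x_q\|$.

In particular, $\mathbb E\sum_{i\le m}u(x_i)\le C\varepsilon m$. For the corpus, split the keys at distance $r_0=(n/N)^{1/D}$ from the query:

$$
\mathbb E\max_{|I|\le n}\sum_{i\in I}\frac1{\|z_i-x_q\|}
\le\frac n{r_0}+CNr_0^{D-1}\le Cn(N/n)^{1/D}.
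$$

Take $\varepsilon=c/(1+m+\gamma^2n(N/n)^{1/D})$ with $c$ small. By Markov's inequality, (1) holds with probability at least $1/2$. Lemma 3 then gives risk at least $\varepsilon/16$. In both cases of the theorem $\gamma^2n\ge1$, so the additive $1$ is absorbed into the constant. ∎
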